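# Which Scale-Free Effectiveness Measures Can a Fixed Threshold Optimize?

Claude

*Autonomous unpublished manuscript*

## Abstract

A text classifier is easiest to operate when it compares each document's probability of class membership with a threshold that is set once. Lewis observed that this is optimal for loss measures but not for the F-measure. We find all measures for which it is optimal, assuming independent judgments, a threshold strictly between 0 and 1, and a measure that depends only on the proportions in the contingency table. No continuity or monotonicity is assumed. Apart from a term the classifier cannot influence, the measure must be a function of error rate if the threshold is 1/2. Otherwise it must be a polynomial of degree at most two in one particular linear score, and degree two does occur.

We then take measures that are also analytic, with positive slope toward correct decisions, boundary tables included. For these, the worst-case cost of deciding on each of $n$ documents as it arrives has order $1$, $1/n$ or $1/n^2$, or is exactly zero. We identify the measures in each class.

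## 1 Introduction

An unattended filter would ideally handle each document on its own. It would estimate the probability that the document is relevant, compare this with a stored number, and act. Lewis [1] said that an effectiveness measure satisfies the *Probability Thresholding Principle* (PTP) if this procedure has the best expected effectiveness on every set of documents. He examined three families of measures. Linear loss measures satisfy the principle, while the F-measure and the squared error in counting do not.

These examples leave open many choices that a designer might face:

- A client who dislikes very bad days wants a penalty that grows faster than linearly with the day's loss.
- An evaluator wants some combination of recall and precision that is easier to optimize than F.
- An operator is committed to a measure, and wants to know how much is lost by acting on documents immediately.

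We therefore ask the converse question: exactly which measures satisfy the PTP? One might expect only loss measures to do so. Among measures that depend only on proportions, this is nearly right. At each threshold in $(0,1)$ other than 1/2, squares of one special linear score also qualify, and essentially nothing else does.

Section 2 states the problem, and Section 3 derives an equation that the PTP imposes on a measure. Section 4 presents the quadratic measures, and Section 5 gives the complete list. Section 6 determines, under analyticity and monotonicity assumptions, the order of the cost of immediate decisions. The longer proofs are in the appendices.

## 2 Defining the Problem

A system makes decisions $s_1,\dots,s_n\in\{0,1\}$ on a batch of $n$ documents, where $s_i=1$ assigns document $i$ to the class. The expert's judgments are Bernoulli variables $Z_1,\dots,Z_n$ with known parameters $p_1,\dots,p_n$. They are independent, except in Corollary 2.

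The outcome is a contingency table $T=(a,b,c,d)$, counting correct assignments, false assignments, missed class members and correct rejections. We write
$$r=a+c,\qquad e=b+c,\qquad \rho=r/n .$$
Thus $\rho$ is the prevalence of the class and $e/n$ is the error rate.

An *effectiveness measure* is any real function $g$ of nonempty tables, with larger values preferred. It is *scale-free* if $g(mT)=g(T)$ for every positive integer $m$. Mean loss, $F_\beta$, balanced accuracy and the correlation coefficient are scale-free under the usual conventions for $0/0$. Total loss and squared counting error become scale-free on division by $n$ or $n^2$, which changes no decision.

> **The PTP at $\theta$:** For every $n$ and all $p_1,\dots,p_n$, assigning exactly the documents with $p_i>\theta$ maximizes $\mathrm E[g]$.

The threshold 1 assigns nothing, and the threshold 0 assigns every possible class member. We exclude these by taking $0<\theta<1$, and write $\bar\theta=1-\theta$.

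Much is known about thresholds that may depend on the data. Natarajan and colleagues [2] showed that, for a broad class of measures, some cut of the probability ranking is optimal for each batch. Thresholds depending on the distribution are optimal for many measures of a population's contingency table [3, 4], and the batch and population problems agree asymptotically under suitable conditions [5, 6]. Dai and Li [7] show that fixed thresholds are suboptimal for the Dice score in segmentation. These results do not say for which measures one threshold serves every batch, and we know of no earlier work that does.

## 3 Balancing Gains at the Threshold

Let $T$ be a table of size $n-1$, possibly empty. Write $T+\mathbf a$ for the table with one more document in cell $a$, and similarly for the other cells. The rewards for correctly handling one more member or nonmember are
$$G_+(T)=g(T+\mathbf a)-g(T+\mathbf c),\qquad G_-(T)=g(T+\mathbf d)-g(T+\mathbf b).$$
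Changing $s_i$ from 0 to 1 changes the expected effectiveness by
$$\mathrm E\big[p_iG_+(T)-(1-p_i)G_-(T)\big],\tag{1}$$
where $T$ is the random table of the other documents.

**Lemma 1:** *If $g$ satisfies the PTP at $\theta$, then for every table $T$,*
$$\theta\,G_+(T)=\bar\theta\,G_-(T).\tag{2}$$

**Proof:** Choose decisions $s_i$ and judgments $z_i$, for $i<n$, that produce $T$. Let $p_i$ range over $(\theta,1)$ if $s_i=1$ and over $(0,\theta)$ if $s_i=0$. For document $n$, expression (1) is nonnegative when $p_n>\theta$ and nonpositive when $p_n\le\theta$. It therefore vanishes at $p_n=\theta$.

Its value there is a polynomial in $p_1,\dots,p_{n-1}$ that vanishes on an open box, and hence everywhere. Setting $p_i=z_i$ gives (2). ∎

## 4 Squaring a Centered Score

Define the *centered score*
$$U=U_\theta=\frac1n\sum_{i=1}^n(2s_i-1)(Z_i-\theta)=\frac{\bar\theta(a-c)+\theta(d-b)}{n}.$$
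Its negative is a loss measure with threshold $\theta$. The special feature of $U$ is that reversing a decision exactly negates that document's contribution (Figure 1).

| | Expert says Yes | Expert says No |
|---|---|---|
| System says Yes | $\bar\theta$ | $-\theta$ |
| System says No | $-\bar\theta$ | $\theta$ |

*Figure 1: The contribution of one document to $nU$.*

Consequently $\operatorname{var}[U]=n^{-2}\sum_i p_i(1-p_i)$, whatever the system decides. Up to a term that does not depend on the decisions, the expected value of $\kappa U+\mu U^2$ is then $\kappa x+\mu x^2$, where $x=\mathrm E[U]$.

Thresholding at $\theta$ gives $x=x^*=n^{-1}\sum_i|p_i-\theta|$, and every classification gives some $x\in[-x^*,x^*]$. The advantage of thresholding is
$$(x^*-x)\big(\kappa+\mu(x^*+x)\big).$$
Put $w=\max(\theta,\bar\theta)$. Since $0\le x^*+x\le2w$, the PTP holds if
$$\kappa\ge0\quad\text{and}\quad\kappa+2\mu w\ge0.\tag{3}$$

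These conditions are also necessary. Take $n$ documents with $|p_i-\theta|=w$. Reversing all decisions gives the first condition. Reversing one decision and letting $n\to\infty$ gives the second.

For example, $-(w-U)^2$ satisfies the PTP. It is increasing and strictly concave in $U$, so it suits the client who dislikes very bad days.

## 5 Measures That Satisfy the PTP

Adding a function of prevalence to a measure affects no decision. Beyond this freedom, there is only one further family.

**Theorem 1:** *Let $g$ be any scale-free measure, let $0<\theta<1$, and let judgments be independent. Below, $\chi$ and $\Psi$ denote real functions on the rationals in $[0,1]$.*

*(a) If $\theta\ne1/2$, then $g$ satisfies the PTP at $\theta$ if and only if*
$$g=\chi(\rho)+\kappa U_\theta+\mu U_\theta^2$$
*for some $\chi$ and some constants $\kappa,\mu$ satisfying (3).*

*(b) The measure $g$ satisfies the PTP at $1/2$ if and only if $g=\chi(\rho)+\Psi(e/n)$ for some $\chi$ and some $\Psi$ such that*
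$$\mathrm E\,\Psi\!\left(\frac{Y_k}{n}\right)\ge\mathrm E\,\Psi\!\left(\frac{Y_k+j}{n}\right)\quad\text{for all } n\ge1,\ j,k\ge0,\ j+k\le n.\tag{4}$$
*Here $Y_k$ counts the heads in $k$ fair coin tosses. In particular, every nonincreasing $\Psi$ qualifies.*

Appendix A gives the proof. The difficulty is that, for a single batch size, (2) has a solution space of dimension $\binom{n+2}{2}$. The short list results from requiring solutions for different sizes to agree.

Equation (2) is a mean value equation, and there are classical theorems showing that solutions of such equations are polynomials [8, 9]. They assume the equation at every point and for a continuum of step sizes. Here the step $1/n$ is available only on the grid of mesh $1/n$, and without continuity we cannot pass to a limit.

Now consider the evaluator's request. A *recall–precision measure* is any function of recall and precision, with "undefined" allowed as a value of either. Such a measure is scale-free and does not depend on $d$.

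**Corollary 1:** *A recall–precision measure satisfying the PTP at some $\theta\in(0,1)$ has the form $\chi(\rho)+\lambda\,\mathbf 1[b=c=0]$ with $\lambda\ge0$. Moreover $\lambda=0$ unless $\theta=1/2$.*

**Proof:** In case (a),
$$g(1,0,0,n-1)-g(0,0,1,n-1)=\frac{2\bar\theta}{n}\left(\kappa+2\mu\theta\,\frac{n-1}{n}\right).$$
The left side is independent of $n$ and the right side tends to zero. Both therefore vanish for every $n$, and $\kappa=\mu=0$.

In case (b), for $1\le e\le n$,
$$g(e,0,0,n-e)-g(0,0,e,n-e)=\Psi(0)-\Psi(e/n).$$
Comparison with $n=e$ gives $\Psi(e/n)=\Psi(1)$. The sign of $\lambda$ follows from (4) with $k=0$. ∎

So the only distinction such a measure can draw among classifications is whether they are perfect. That this all-or-nothing measure is optimized by thresholding at 1/2 was already known [10].

The nonlinear measures rely on independence. Without it, only loss measures remain.

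**Corollary 2:** *Let $g$ be scale-free and $0<\theta<1$. Thresholding the marginal probabilities at $\theta$ is optimal for every joint distribution of judgments if and only if $g=\chi(\rho)+\kappa U_\theta$ with $\kappa\ge0$.*

**Proof:** Sufficiency follows from linearity of expectation. For necessity, fix decisions on $n-1$ documents and two judgment vectors $z,z'$ for them, giving tables $T,T'$. Take independent judgments with all $p_i\in(0,1)$, such that thresholding gives those decisions and $p_n=\theta$. By Lemma 1, the gain from assigning document $n$ is zero.

Move a small probability $\varepsilon$, of either sign, from $(z,0)$ to $(z,1)$ and from $(z',1)$ to $(z',0)$. The marginals are unchanged, and the gain becomes
$$\varepsilon\big[(G_++G_-)(T)-(G_++G_-)(T')\big].$$
This cannot be positive, so $G_++G_-$ does not depend on the judgments. In Theorem 1(a) this forces $\mu=0$. In Theorem 1(b) it makes $\Psi(e/n)-\Psi((e+1)/n)$ independent of $e$, so $\Psi$ is affine. Since $U_{1/2}=1/2-e/n$, the form follows in both cases, and (3) gives $\kappa\ge0$. ∎

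Dyrland, Lundervold and Porta Mana [11] argue from decision theory that measures ought to be linear. Corollary 2 derives linearity from an operational requirement instead.

## 6 The Cost of Deciding Immediately

A measure that fails the PTP might fail only slightly. The *regret* of a classification is the best expected effectiveness on the batch minus the expected effectiveness of that classification. We compare two kinds of rule, both of which know $n$:

- A *threshold rule* uses one threshold, which may depend on $n$.
- An *online rule* chooses $s_i$ from $p_1,\dots,p_i$ and its own coin tosses. It sees no judgments.

Let $R_n^{\rm thr}$ and $R_n^{\rm on}$ be the infimum, over rules of each kind, of the largest expected regret on a batch of size $n$. Clearly $R_n^{\rm on}\le R_n^{\rm thr}$.

Describe a table by $\rho$, $u=(a-c)/n$ and $v=(d-b)/n$, so that $U_\theta=\bar\theta u+\theta v$. These coordinates lie in the tetrahedron
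$$\Delta=\{(\rho,u,v):|u|\le\rho,\ |v|\le1-\rho\}.$$
Call a measure *regular* if $g=f(\rho,u,v)$, where $f$ is real analytic on a neighborhood of $\Delta$ and the partial derivatives $f_u,f_v$ are positive on $\Delta$. Consider three increasingly strong conditions:

1. For some $\theta\in(0,1)$, $f$ is a function of $\rho$ and $U_\theta$.
2. For some $\theta\in(0,1)$, real $\nu$ and smooth $\Psi$, we have $f=\chi(\rho)+\exp(\nu\rho)\,\Psi(U_\theta)$.
3. Condition 2 holds, with $\theta=1/2$ or with $\Psi'''=\gamma\Psi'$ for a constant $\gamma$.

**Theorem 2:** *Let $g$ be regular and let judgments be independent. As $n\to\infty$, both $R_n^{\rm thr}$ and $R_n^{\rm on}$ are*

- *$\Theta(1)$ if condition 1 fails;*
- *$\Theta(1/n)$ if condition 1 holds and condition 2 fails;*
- *$\Theta(1/n^2)$ if condition 2 holds and condition 3 fails.*

*The constants depend on $g$. If condition 3 holds, then for every $n$ some threshold is exactly optimal on all batches of size $n$.*

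Appendix B gives the proof, and Figure 2 shows that all four cases occur. In particular, if any online rule has worst-case regret $o(1/n^2)$ for a regular measure, then a threshold rule has no regret at all.

| Measure | Worst-case regret |
|---|---|
| Smoothed $F_1$: $(2a+\varepsilon n)/(2a+b+c+\varepsilon n)$, fixed $\varepsilon>0$ | $\Theta(1)$ |
| $-(1+L)^2$ | $\Theta(1/n)$ |
| $U+U^3$ | $\Theta(1/n^2)$ |
| $-\exp(L)$ | $0$, with a threshold depending on $n$ |
| $-(1-U)^2$ | $0$, with threshold $\theta$ |

*Figure 2: Regular measures in each class. Here $\theta\ne1/2$, and $L=(\theta b+\bar\theta c)/n$ is the usual weighted error.*

Kotłowski and colleagues [12, Appendix C] exhibit one nonsmooth measure for which online regret stays bounded away from zero on adversarial streams. Theorem 2 gives the exact order, in our setting, for every regular measure. The unsmoothed F-measure is not regular, because of its behavior on the boundary of $\Delta$. It is covered by Theorem 1 but not by Theorem 2.

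## 7 Discussion

The scores $-2L$ and $U$ differ only by a function of prevalence. As linear measures they lead to the same decisions, and one would ordinarily not distinguish them. Figure 2 shows that they behave differently once a penalty is squared. A designer who wants a scale-free, risk-averse measure with a permanent threshold other than 1/2 should center the score first.

Theorem 1 does need scale-freeness. The measure $\prod_i(1+s_i(Z_i-\theta))$ depends only on the table, and it satisfies the PTP because its expectation is a product of positive factors. Multiplicative scores are used in this way by Shah, Zhou and Peres [13] to elicit answers from crowd workers. The same familiar factorization explains the entry $-\exp(L)$ in Figure 2.

Lewis [1] suggested that a system unable to batch documents could use the probabilities of recent ones. Adapting to the past is effective on stationary streams [12]. For regular measures on arbitrary streams, Theorem 2 shows that it improves on the best threshold by at most a constant factor for large $n$.

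## 8 Future Work

Two extensions seem natural. The first is to allow the threshold to depend on $n$ without assuming regularity. The coefficients in (2) then vary with the batch size, and the argument of Appendix A no longer applies.

The second is to allow more than two decisions. The centered score uses the fact that each decision has a single opposite, and we do not know which nonlinear measures survive when a system may also abstain.

## 9 Conclusion

Under independent judgments, a scale-free measure with a permanent threshold in $(0,1)$ is a function of error rate or a polynomial of degree at most two in the centered score, apart from a term in prevalence. For regular measures, the unavoidable cost of immediate decisions falls into one of four classes. The class can be read from the formula for the measure before a system is built.

## A Proof of Theorem 1

Section 4 proved that (3) is necessary and sufficient for a measure of the form in (a).

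For a measure of the form in (b), thresholding errs on document $i$ with probability $q_i=\min(p_i,1-p_i)$. Any other classification replaces $q_i$ by $1-q_i$ on some set of documents. The advantage of thresholding is affine in each $q_i$, so it is nonnegative on $[0,1/2]^n$ exactly when it is nonnegative at the vertices. A vertex with $k$ coordinates equal to $1/2$, and with $j$ reversed decisions among the rest, gives (4).

By Lemma 1, it remains to show that every scale-free solution of (2) has the stated form.

### A.1 An Ideal of Identities

Define a linear functional on $\mathbb C[A,B,C,D]$ by
$$\langle X^T\rangle=g(T),\qquad\text{where } X^T=A^aB^bC^cD^d,$$
with $\langle1\rangle=0$. A form (homogeneous polynomial) $F$ *kills* $g$ if $\langle FX^T\rangle=0$ for all $T$. These forms generate an ideal $J$, and every form in $J$ kills $g$. Equation (2) says that
$$P=\theta(A-C)+\bar\theta(B-D)\in J.$$

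Write $F^{[m]}=F(A^m,B^m,C^m,D^m)$. Scale-freeness gives $\langle FX^T\rangle=\langle F^{[m]}X^{mT}\rangle$. Hence, for forms $F$,
$$F^{[m]}\in J\ \Longrightarrow\ F\in J.\tag{5}$$

We obtain a second identity by the device behind Graeffe's root-squaring method. Let $Q$ be the resultant in $t$ of
$$t^2-2\theta^2(A+C)t+\theta^4(A-C)^2\quad\text{and}\quad t^2-2\bar\theta^2(B+D)t+\bar\theta^4(B-D)^2.$$
When the variables are squared, the roots become $\theta^2(A\pm C)^2$ and $\bar\theta^2(B\pm D)^2$. So $Q^{[2]}$ has the factor $\theta^2(A-C)^2-\bar\theta^2(B-D)^2$, which is a multiple of $P$. By (5), $Q\in J$.

Use $\xi=\theta(A-C)$, $\sigma=A+C$ and $\tau=B+D$ as coordinates on the plane $P=0$. The resultant of $t^2+pt+q$ and $t^2+p't+q'$ is $(q-q')^2+(p-p')(pq'-p'q)$. Therefore
$$Q\equiv\xi^2\Big[(2\theta-1)^2\xi^2+4\theta^2\bar\theta^2(\theta^2\sigma-\bar\theta^2\tau)(\sigma-\tau)\Big]\pmod P.\tag{6}$$

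### A.2 Polynomials at Each Prevalence

We use two standard facts [14]. A polynomial vanishing on the complex zero set of an ideal has a power in that ideal (the Nullstellensatz). Also, the image of a projective variety under a morphism is closed.

**Lemma 2:** *If $\theta\ne1/2$, then $(A-C)^N$ and $(B-D)^N$ lie in $J$ for some $N\ge1$.*

**Proof:** Let $V\subset\mathbb P^3(\mathbb C)$ be the zero set of $J$, and let $\Lambda$ be the line $A=C$, $B=D$. By the Nullstellensatz it suffices to prove $V\subset\Lambda$.

The bracket in (6) is a quadratic form of rank three, since $\theta\ne\bar\theta$. It defines an irreducible conic $\Gamma$ in the plane $P=0$, and $V\subset\Lambda\cup\Gamma$.

Let $\pi_m$ raise every coordinate to the power $m$. We claim that
$$V\subset\pi_m(V)\quad\text{for every } m\ge1.\tag{7}$$
If $x\notin\pi_m(V)$, choose a form $F$ of positive degree that vanishes on the closed set $\pi_m(V)$ but not at $x$. Then $F^{[m]}$ vanishes on $V$, so some power of it is in $J$. By (5), the same power of $F$ is in $J$. Hence $x\notin V$, which proves (7).

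Suppose $\Gamma\subset V$. Since $\pi_2(\Lambda)\subset\Lambda$, (7) and irreducibility give $\Gamma\subset\pi_2(\Gamma)$. The latter set is irreducible of dimension at most one, so the two are equal. But $\Gamma$ contains $(\bar\theta^2:\theta^2:\bar\theta^2:\theta^2)$ and does not contain its image $(\bar\theta^4:\theta^4:\bar\theta^4:\theta^4)$. At that image $\xi=0$, while $\theta^2\sigma-\bar\theta^2\tau$ and $\sigma-\tau$ are both nonzero. This is a contradiction.

Thus $V\cap\Gamma$ is finite, and so is $V_0=V\setminus\Lambda$. Since $\pi_m(\Lambda)\subset\Lambda$, (7) gives $V_0\subset\pi_m(V_0)$. Counting then gives $\pi_m(V_0)=V_0$ for every $m$.

Suppose $x\in V_0$, scaled so that one coordinate is 1. There are only finitely many points $\pi_m(x)$, so each coordinate of $x$ is zero or a root of unity. Hence some $\pi_m(x)\in V_0$ has all its coordinates in $\{0,1\}$. At such a point, $\theta(A-C)=\bar\theta(D-B)$ forces $A=C$ and $B=D$. The point is then on $\Lambda$, a contradiction. So $V_0$ is empty. ∎

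Fix $n$ and $r$. The corresponding tables form a rectangular grid in $u=(a-c)/n$ and $v=(d-b)/n$. Lemma 2 says that the $N$th differences of $g$ vanish in both directions. So $g$ agrees on the grid with a polynomial of degree less than $N$ in each variable. This polynomial is unique once the grid has at least $N$ points on each side.

Now fix a rational $\rho\in(0,1)$. The grids for sizes $n$ and $n'$ are both contained in the grid for $nn'$. By scale-freeness, a single polynomial $f_\rho(u,v)$, of degree less than $N$ in each variable, represents $g$ on all tables of prevalence $\rho$.

### A.3 Linking the Prevalences

Call an interval $[r/n,(r+1)/n]\subset[0,1]$, with $r$ and $n$ integers, a *cell*. Call it *deep* if $r\ge N$ and $n-1-r\ge N$.

**Lemma 3:** *Let $\phi,\psi$ map $\mathbb Q\cap(0,1)$ to a real vector space, and let $\omega$ be a vector. Suppose that*
$$\phi(y)-\psi(x)=(y-x)^2\,\omega$$
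*for every deep cell $[x,y]$. Then $\omega=0$, and $\phi$ and $\psi$ equal the same constant.*

**Proof:** Fix a deep cell $I$ of length $h$. The increasing affine map from $[0,1]$ onto $I$ sends every cell to a deep cell. Add the equations for the images of $[0,\frac12]$ and $[\frac14,\frac13]$, and subtract those for the images of $[0,\frac13]$ and $[\frac14,\frac12]$. The left sides cancel, leaving $0=h^2\omega/12$. Thus $\omega=0$.

Use this affine map as a coordinate on $I$, and put $K=\psi(0)=\phi(1)$. An interval $[p/q,p'/q']$ with $p'q-pq'=1$ is a cell. Its mediant $(p+p')/(q+q')$ divides it into two intervals of the same kind. If $\psi=K$ at its left end and $\phi=K$ at its right end, the equations for the two parts give $\phi=\psi=K$ at the mediant.

Every rational in $(0,1)$ is reached from $[0/1,1/1]$ by repeated mediants [15, Section 4.5]. So $\phi=\psi=K$ at all rationals interior to $I$. The interiors of deep cells cover the connected set $(0,1)$, and overlapping interiors have the same constant. ∎

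Let $\theta\ne1/2$. For a deep cell $[\rho,\rho+h]$, equation (2) reads
$$\theta\big[f_{\rho+h}(u+h,v)-f_{\rho+h}(u-h,v)\big]=\bar\theta\big[f_\rho(u,v+h)-f_\rho(u,v-h)\big].\tag{8}$$
It holds on a grid with more than $N$ points on each side, so it is an identity of polynomials.

Let $M$ be the largest total degree of any $f_\rho$, and let $f_\rho^{(j)}$ be the homogeneous part of degree $j$. For $j\ge1$ with $j\in\{M,M-1\}$, the terms of degree $j-1$ in (8) give
$$\theta\,\partial_uf^{(j)}_{\rho+h}=\bar\theta\,\partial_vf^{(j)}_\rho.$$
By Lemma 3, $\theta\,\partial_uf_\rho^{(j)}$ and $\bar\theta\,\partial_vf_\rho^{(j)}$ equal the same polynomial, independent of $\rho$. It follows that $f_\rho^{(j)}=c_jU^j$, where $U=\bar\theta u+\theta v$ and $c_j$ is independent of $\rho$.

Suppose $M\ge3$. The terms of degree $M-3$ in (8), divided by $2h$, give
$$\theta\,\partial_uf_{\rho+h}^{(M-2)}-\bar\theta\,\partial_vf_\rho^{(M-2)}=h^2\binom M3c_M\,\theta\bar\theta\,(\theta^2-\bar\theta^2)\,U^{M-3}.$$
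The coefficient of $h^2$ is a fixed nonzero polynomial, contradicting Lemma 3. Hence $M\le2$, and $g=\chi(\rho)+\kappa U+\mu U^2$ whenever $0<\rho<1$.

For the two extreme prevalences, subtract $\kappa U+\mu U^2$ from $g$. This preserves (2), because $U$ and $U^2$ satisfy the PTP. The remainder is constant at each interior prevalence. If $T$ is nonempty with $r=0$, the remainder has $G_+(T)=0$, and so $G_-(T)=0$. Together with scale-freeness, this makes it constant at $\rho=0$. The case $\rho=1$ is symmetric. This proves (a).

### A.4 The Threshold 1/2

Let $\theta=1/2$ and $W=(A-C)(A-D)$. Modulo $P$ we have $B\equiv C+D-A$ and $\sigma-\tau\equiv2(A-D)$. So (6) gives $W^2\in J$. We will show that $W\in J$.

**Lemma 4:** *A linear functional on forms of degree $n$ that vanishes on the multiples of $P$ and of $W$ takes the value $\phi(r)+\psi(e)$ at $X^T$, for some functions $\phi,\psi$.*

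**Proof:** These functionals are dual to the degree $n$ part of $\mathbb C[A,C,D]/(W)$, which has dimension $\binom{n+2}2-\binom n2=2n+1$.

Functions of $r$ vanish on multiples of $A-C$ and $B-D$. Functions of $e$ vanish on multiples of $A-D$ and $B-C$. Both kinds therefore vanish on multiples of $P$ and $W$. Every pair $(r,e)\in\{0,\dots,n\}^2$ occurs in some table, so together they span a space of dimension $2n+1$. ∎

Fix $n\ge2$. Choose a multiple $n^*=2^kq$ of $2n$ in which $q$ is an odd multiple of 3 and $2^k>q$. Apply Lemma 4 to the functional $F\mapsto\langle WF\rangle$ in degree $n^*-2$. Shifting arguments by one, we get
$$\langle WX^T\rangle=\phi(r+1)+\psi(e+1)\tag{9}$$
for tables of size $n^*-2$, with $\phi,\psi$ defined on $\{1,\dots,n^*-1\}$.

Let $m\ge2$ divide $n^*$. After substituting $B=C+D-A$, the form $2P^{[m]}=A^m+B^m-C^m-D^m$ vanishes when $A=C$ and when $A=D$. So $2P^{[m]}\equiv WH_m\pmod P$ for a form $H_m$. Taking $(A,B,C,D)=(x+\delta,\,y-\delta,\,x,\,y)$ and letting $\delta\to0$ shows that
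$$H_m=m\sum_{i=0}^{m-2}x^iy^{m-2-i}\quad\text{when } A=C=x,\ B=D=y.$$
By symmetry, the same formula holds when $B=C=x$ and $A=D=y$.

For a table $T$ of size $n^*/m-1$, scale-freeness and (9) now give
$$0=2\langle PX^T\rangle=\langle WH_mX^{mT}\rangle=m\sum_{i=1}^{m-1}\big[\phi(mr+i)+\psi(me+i)\big].\tag{10}$$
Here $r$ and $e$ vary independently. So $\phi$ has the same sum over every *$m$-block* $\{mr+1,\dots,mr+m-1\}$. We use this for three kinds of $m$.

- Take $m=2,4,\dots,2^k$ in turn. All $2^{i+1}$-blocks have the same pattern of 2-adic valuations, with exactly one element of the largest valuation $i$. By induction, $\phi$ has a single value $\phi_i$ on the integers of valuation $i$, for each $i<k$.
- Take $m=3$. For $1\le i<k$, the block containing $2^i$ consists of $2^i$ and an odd number. Hence $\phi_1=\dots=\phi_{k-1}$.
- Take $m=q$. A multiple $j$ of $2^k$ with $0<j<n^*$ is not divisible by $q$, so it lies in a $q$-block. It is the only multiple of $2^k$ there, and the first block has none. Both blocks have $(q-1)/2$ odd elements. Comparing their sums gives $\phi(j)=\phi_1$.

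Thus $\phi$ depends only on parity, and likewise $\psi$. The right side of (9) is therefore $c_0+c_1(-1)^r+c_2(-1)^e$, and (10) with $m=3$ gives $c_0=0$. In other words, for forms $F$ of degree $n^*-2$,
$$\langle WF\rangle=c_1F(-1,1,-1,1)+c_2F(1,-1,-1,1).$$
This vanishes whenever $(A+C)(A+D)$ divides $F$.

Finally take $m=n^*/n$, which is even. Then $W^{[m]}$ is divisible by $W(A+C)(A+D)$. For every table $T$ of size $n-2$,
$$\langle WX^T\rangle=\langle W^{[m]}X^{mT}\rangle=0.$$
Since $n$ was arbitrary, $W\in J$. Lemma 4, applied to $g$ itself, gives
$$g(a,b,c,d)=g(r,0,0,n-r)+\big[g(0,e,0,n-e)-g(0,0,0,n)\big].$$
By scale-freeness, the first term depends only on $r/n$ and the bracket only on $e/n$. This proves (b). ∎

## B Proof of Theorem 2

### B.1 Local Thresholds

Put $h=1/n$ and $\operatorname{logit}t=\log(t/(1-t))$. To a table $T$ of size $n-1$ attach the point
$$x(T)=(\rho,u,v)=h\,\big(r+\tfrac12,\ a-c,\ d-b\big)\in\Delta.$$
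Then
$$G_+=f(\rho+\tfrac h2,u+h,v)-f(\rho+\tfrac h2,u-h,v),$$
$$G_-=f(\rho-\tfrac h2,u,v+h)-f(\rho-\tfrac h2,u,v-h).$$
Both are positive and $\Theta(h)$, uniformly in $T$. Define the *local threshold* $t(T)=G_-/(G_++G_-)$. The gain (1) becomes
$$\mathrm E\big[(G_++G_-)(p_i-t(T))\big].\tag{11}$$

Taylor expansion at $x(T)$ gives, uniformly in $T$,
$$\operatorname{logit}t(T)=\ell_0+h\ell_1+h^2\ell_2+O(h^3),\tag{12}$$
where the coefficients are the analytic functions
$$\ell_0=\log\frac{f_v}{f_u},\qquad \ell_1=-\frac12\,\partial_\rho\log(f_uf_v),\qquad \ell_2=\frac18\,\partial_\rho^2\ell_0+\frac16\left(\frac{f_{vvv}}{f_v}-\frac{f_{uuu}}{f_u}\right).$$

The three conditions of Section 6 say that these coefficients are successively constant. Each integration below is justified by the convexity of $\Delta$.

- The function $\ell_0$ is a constant, $\operatorname{logit}\theta$, exactly when $\theta f_u=\bar\theta f_v$. This means $f=\varphi(\rho,U_\theta)$, which is condition 1.
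- Given this, $\ell_1=-\partial_\rho\log\varphi_U$. It is a constant $-\nu$ exactly when $\varphi_U=\exp(\nu\rho)\Psi'(U)$ for some $\Psi$. This is condition 2.
- Given this, $\ell_2=(2\theta-1)\Psi'''/(6\Psi')$. It is constant exactly when condition 3 holds.

### B.2 Upper Bounds

Suppose every local threshold at size $n$ is within $\delta$ of a number $t_n$. Start from an optimal classification and change it, one document at a time, into the classification given by the threshold $t_n$. By (11), each change loses $O(h\delta)$. So $t_n$ has regret $O(\delta)$.

Under condition 2,
$$\frac{G_-}{G_+}=\exp(-\nu h)\,\frac{\Psi(U+\theta h)-\Psi(U-\theta h)}{\Psi(U+\bar\theta h)-\Psi(U-\bar\theta h)}.$$
If $\theta=1/2$, this equals $\exp(-\nu h)$. If $\Psi'''=\gamma\Psi'$, let $S$ solve $S''=\gamma S$ with $S(0)=0$ and $S'(0)=1$. Then $\Psi(U+y)-\Psi(U-y)=2\Psi'(U)S(y)$, since both sides solve the same initial value problem in $y$. The ratio is therefore
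$$\exp(-\nu h)\,S(\theta h)/S(\bar\theta h).$$
Under condition 3, then, all local thresholds at size $n$ coincide, and their common value has zero regret.

Otherwise let $j\in\{0,1,2\}$ be the least index for which $\ell_j$ is not constant. Let $\lambda_n=\sum_{i<j}h^i\ell_i$, which does not depend on the table. By (12), the threshold with logit $\lambda_n$ is within $O(h^j)$ of every local threshold. Hence $R_n^{\rm thr}=O(h^j)$.

### B.3 Lower Bounds

Keep this $j$. Define the *level* of a document to be $(\operatorname{logit}p_i-\lambda_n)/h^j$. For a classified batch, let $\bar x\in\Delta$ be the expected value of $(\rho,u,v)$.

**Lemma 5:** *Suppose a sequence of classified batches, with $n\to\infty$, has regret $o(h^j)$ and $\bar x\to x$. Then for each $\eta>0$, only $o(n)$ documents are assigned with level at most $\ell_j(x)-\eta$, or unassigned with level at least $\ell_j(x)+\eta$.*

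**Proof:** Call these documents misplaced. By (12) and continuity, there is a $\delta>0$ such that, for large $n$, the level of $t(T)$ is within $\eta/2$ of $\ell_j(x)$ whenever $\|x(T)-x\|_\infty\le\delta$. The local thresholds are bounded away from 0 and 1. So for such $T$, a misplaced document is on the wrong side of $t(T)$ by $\Omega(h^j)$.

Suppose that infinitely many of the batches have at least $\varepsilon n$ misplaced documents. We may take $\varepsilon\le\delta/8$. Reverse $\lfloor\varepsilon n\rfloor$ of these decisions, one at a time. Each reversal moves $\bar x$ by at most $2h$, so for large $n$ it stays within $\delta/2$ of $x$.

At each step, Hoeffding's inequality shows that the table of the other documents satisfies $\|x(T)-x\|_\infty\le\delta$, except with probability $\exp(-\Omega(n))$. By (11), each reversal therefore gains $\Omega(h^{j+1})$. The total gain is $\Omega(h^j)$, contradicting the assumed regret. ∎

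Suppose now that online rules have worst-case expected regret $o(h^j)$ along some infinite sequence of sizes. Fix $Y>\max_\Delta|\ell_j|$. For each triple $(\alpha,p',p'')$ of rationals in $(0,1)$, form the following batch:

- The first $\lfloor n/2\rfloor$ documents have levels evenly spaced over $[-Y,Y]$.
- Of the remaining documents, a fraction $\alpha$ (rounded) have probability $p'$, and the rest have probability $p''$.

Enumerate the triples and give the $k$th one weight $2^{-k}$. The weighted sum of regrets has expectation $o(h^j)$. For each $n$, fix coin tosses for which this sum is at most its expectation. The resulting deterministic rules have regret $o(h^j)$ for every fixed triple. Being online, they make the same decisions on the first half for all triples.

By diagonalization, pass to a subsequence on which $\bar x$ converges for every triple, and on which the first half's contribution to the expected table, divided by $n$, also converges.

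All the limits $x$ have the same value of $\ell_j(x)$. For suppose that two values differ. A positive fraction of the first half has levels in the middle third between them. By Lemma 5, almost all of these documents would be assigned in one batch and unassigned in the other, which is impossible.

Call the common value $y$, and define $t\in(0,1)$ by $\operatorname{logit}t=\lim_n(\lambda_n+h^jy)$. Consider triples with $p''<t<p'$. By Lemma 5, with $o(n)$ exceptions, the second-half documents of probability $p'$ are assigned and those of probability $p''$ are not. The limiting proportions in the table are thus a fixed vector plus
$$\tfrac12\big(\alpha p',\ \alpha(1-p'),\ (1-\alpha)p'',\ (1-\alpha)(1-p'')\big).$$

The corresponding points are dense in a nonempty open subset of $\Delta$. So $\ell_j=y$ on that subset, and by analyticity on all of $\Delta$. This contradicts the choice of $j$. Hence $R_n^{\rm on}=\Omega(h^j)$, which completes the proof. ∎
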